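# Coherent Quantum Channel Discrimination with a Hint: A Single-Letter Strong Converse Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coherent quantum channel discrimination, a verifier calls channels in superposition and later uncomputes them, while a prover tries to become entangled with the control register. This paper asks how fast the probability of winning $n$ independent instances decays if, after the calls, the verifier lends the prover a hint of limited rate. We give the exact exponent as a single-letter formula, for every finite ensemble of finite-dimensional channels and every rate. The exponent is the same for parallel provers and for sequential provers who answer before the uncomputing begins. The formula evaluates the $\alpha$-$z$ conditional entropy with $z=\alpha/2$ on the image of an off-diagonal input $|\psi\rangle\langle\phi|$, and an explicit pair of channels shows that $\phi\neq\psi$ can be necessary. It follows that, for each $1<\alpha\le2$, the minimum output conditional entropy of this family is not additive. Its regularization is nevertheless single-letter for every finite-dimensional channel, and a superposition of two product inputs attains it.

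## I. Introduction

In conventional channel discrimination, a prover probes an unknown channel and names it. Wilde [1] introduced a coherent version of this game. The verifier applies one of two channels under the control of a qubit in superposition, lends the output to the prover, and then reverses the call. The prover wins if his answer forms a Bell state with the control and the verifier's ancilla returns to its initial state. The optimal success probabilities of the two games obey [1]

$$
(p_s^{\rm inc})^2\le p_s^{\rm coh}\le p_s^{\rm inc}. \tag{1}
$$

When the probabilities are exponentially small, bounds of this form leave a factor of two undetermined in the exponent. We therefore ask the following question. Suppose that $n$ instances are played, and that the verifier helps the prover with a hint of $nr$ nats about which channels were called. What is the exact exponent of the probability of winning all of them?

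The closest earlier results concern states. Guessing a string from a hint and quantum side information is the compression problem of Devetak and Winter [2], whose strong converse exponent involves the sandwiched conditional Rényi entropy [3]. For state merging, where coherence must be preserved, Berta, Cheng, Rubboli, and Tomamichel [4] showed that the strong converse exponent at entanglement rate $r$ is

$$
\sup_{1<\alpha\le2}\frac{2(\alpha-1)}{\alpha}\left(H^\uparrow_{\alpha,\alpha/2}(X|B)_\rho-r\right). \tag{2}
$$

Here $H^\uparrow_{\alpha,z}$ is the optimized conditional entropy built from the $\alpha$-$z$ Rényi divergence [5]. The dual entropy governs composable randomness extraction [6].

Channels add the difficulty that probes can be entangled across calls or chosen adaptively. In asymmetric channel discrimination, for instance, the strong converse exponent is expressed through a regularized divergence [7]. For sandwiched conditional entropies, additivity theorems remove the regularization [8], [9]. One might therefore expect the answer to our question to be (2), minimized over the probe of a single call.

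We show that this expectation is false, and that a different single-letter formula holds. The coherent game has two natural vectors: the probe $\psi$, and the state $\phi$ in which the probe is left when the verifier accepts. The exact exponent has the form (2), with the entropy evaluated on the image of $|\psi\rangle\langle\phi|$ and minimized over both vectors (Theorem 1). This holds in finite dimensions, when the hint follows the calls and the answer precedes the uncomputing. The same two-vector quantity equals the regularization of the ordinary minimum output entropy (Theorem 2), which is not additive (Proposition 3). For channels with trivial input, our formula reduces to (2); what is new here is the result for channels.

The norms used below belong to the theory of noncommutative vector-valued and amalgamated $L_p$ spaces [10], [11], and studying them by complex interpolation is an idea from that theory. We construct the interpolating families explicitly, so that only the scalar three-lines theorem is needed.

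## II. Coherent Channel Discrimination with a Hint

All systems are finite-dimensional, and logarithms are natural. Fix a finite ensemble $\{q_x,\mathcal N^x_{A\to B}\}_{x\in\mathcal X}$ of channels, with isometric extensions $U^x_{A\to BE}$.

We first recall the game without a hint, allowing general priors. The verifier prepares the control $\sum_x\sqrt{q_x}|x\rangle_{R_1}$, and the prover prepares $|\psi\rangle_{RA}$. Using an ancilla in the state $|0\rangle$, the verifier applies $U^x$ controlled on $x$ and sends $B$ to the prover. The prover applies a unitary $V$ to $RB$ and an answer register $F$, and returns $B$ and $F$. The verifier reverses the controlled call. She then tests whether her ancilla is in the state $|0\rangle$ and $R_1F$ is in the state $\sum_x\sqrt{q_x}|xx\rangle$. Two equiprobable channels give the game of [1].

Absorb the prover's workspace into $R$, and set $P_x:=\langle x|_FV|0\rangle_F$. The success probability is the squared norm of $\sum_xq_xU^{x\dagger}P_xU^x|\psi\rangle$. Its square root is therefore

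$$
\max_{\phi}\Big|\sum_x\operatorname{Tr}[P_xY_x]\Big|,\qquad Y_x:=q_x\,\mathcal N^x(|\psi\rangle\langle\phi|), \tag{3}
$$

where $\phi$ ranges over unit vectors on $RA$. Every tuple with $\sum_xP_x^\dagger P_x\le I$ can be used, since the prover can complete it with a flagged failure outcome. By trace-norm duality,

$$
\sqrt{p_s^{\rm coh}}=\max_{\psi,\phi}\operatorname{Tr}\sqrt{\sum\nolimits_xY_xY_x^\dagger}. \tag{4}
$$

In the $n$-fold game, the verifier has $n$ independent controls, which hold a string $x^n$. A *hint of dimension $d$* is a family of states $\eta_{x^n}$ on a $d$-dimensional system $C$. The game proceeds as follows.

1. For $i=1,\dots,n$, the prover sends $A_i$ and receives $B_i$ from the $i$th controlled call.
2. Controlled on $x^n$, the verifier prepares a purification of $\eta_{x^n}$ and lends $C$ to the prover.
3. The prover returns $C$ together with his answer $F$, and the verifier uncomputes the hint.
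4. For $i=n,\dots,1$, the prover sends $B_i$, and the verifier reverses the $i$th call and hands back $A_i$.
5. The verifier tests that all of her ancillas are reset and that $R_1^nF$ holds $n$ copies of the target state.

A *sequential* prover may act on his systems between any two messages. A *parallel* prover sends all inputs at once and returns all outputs together with $F$. The parallel game is thus the game without a hint for the channels $\mathcal N^{x_1}\otimes\cdots\otimes\mathcal N^{x_n}\otimes\eta_{x^n}$. Let

$$
p_n^{\rm par}(d)\le p_n^{\rm seq}(d)
$$

denote the success probabilities, optimized over provers and over hints of dimension $d$.

## III. Example

The vector $\phi$ already matters for one call and no hint. Consider two equiprobable channels from a qubit to $\mathbb C^2\oplus\mathbb C^2\oplus\mathbb C$:

$$
\mathcal N^x(\rho)=\tfrac12Z^x\rho Z^x\ \oplus\ \tfrac12\langle0|\rho|0\rangle\,|x\rangle\langle x|\ \oplus\ \tfrac12\langle1|\rho|1\rangle, \tag{5}
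$$

where $x\in\{0,1\}$ and $Z$ is the Pauli phase flip. Half of the time, the channel applies $Z^x$. Otherwise it measures the input and reveals $x$ only on outcome $0$.

Let $u$ and $w$ be the weights of $|0\rangle_A$ in $\psi$ and $\phi$, respectively. Evaluating (4) block by block gives

$$
p_s^{\rm coh}=\frac18\max_{u,w}\left(\sqrt u+\sqrt{1-u}+\sqrt{2uw}+\sqrt{(1-u)(1-w)}\right)^2 .
$$

The best choice is $w=2u/(1+u)$, and the maximum is approximately $0.904$. Imposing $w=u$ lowers it to approximately $0.896$.

The reason is that the phase-flip branch needs a probe with weight on both basis states, but is indifferent to $\phi$. The prover can therefore tilt $\phi$ toward the input that reveals $x$. Proposition 3 shows that this advantage persists at every hint rate for which the exponent is positive.

## IV. Results

The proofs are given in Appendices A–E.

### A. A two-vector entropy and its chain rule

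Throughout, $\alpha\in[1,2]$ and $\theta\in[0,1]$ are related by

$$
\theta=\frac{2(\alpha-1)}{\alpha},\qquad\text{equivalently}\qquad\frac1\alpha=1-\frac\theta2 .
$$

For an operator $Y$ on $XS$, not necessarily Hermitian, define

$$
\|Y\|_{(\theta)}:=\inf_{\sigma}\big\|\sigma_S^{-\theta/2}\,Y\big\|_\alpha, \tag{6}
$$

where $\sigma$ ranges over full-rank states on $S$ and $\|\cdot\|_\alpha$ is the Schatten norm. We call $S$ the conditioning system. For a state $\rho$ and $\alpha>1$, the entropy in (2) is

$$
H^\uparrow_{\alpha,\alpha/2}(X|S)_\rho=-\frac2\theta\ln\|\rho\|_{(\theta)} .
$$

For a linear map $\mathcal M_{A\to XB}$ and $\alpha\in(1,2]$, define

$$
K_\theta(\mathcal M):=\max_{\psi,\phi}\big\|\mathcal M(|\psi\rangle\langle\phi|_{RA})\big\|_{(\theta)},\qquad H_\alpha(\mathcal M):=-\frac2\theta\ln K_\theta(\mathcal M). \tag{7}
$$

Here $\psi$ and $\phi$ are unit vectors, $R\cong A$, and the conditioning system is $RB$.

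**Proposition 1.** *Let $\theta\in(0,1]$, and let $\mathcal M_{A\to XB}$ be any linear map. For every operator $Y$ on $X'RA$, with $X'$ and $R$ arbitrary,*

$$
\|\mathcal M(Y)\|_{(\theta)}\le K_\theta(\mathcal M)\,\|Y\|_{(\theta)}. \tag{8}
$$

*The conditioning system is $RB$ on the left and $RA$ on the right. Moreover, $K_\theta(\mathcal M_1\otimes\mathcal M_2)=K_\theta(\mathcal M_1)K_\theta(\mathcal M_2)$.*

### B. The exact exponent

To an ensemble we associate the channel

$$
\mathcal M(\cdot):=\sum_xq_x|x\rangle\langle x|_X\otimes\mathcal N^x(\cdot). \tag{9}
$$

**Theorem 1.** *Consider the game of Section II for any finite ensemble of finite-dimensional channels. For all $n,d\ge1$ and $\alpha\in(1,2]$,*

$$
p_n^{\rm seq}(d)\le d^{\,\theta}e^{-n\theta H_\alpha(\mathcal M)}. \tag{10}
$$

*For every $r\ge0$ and $d_n=\lceil e^{nr}\rceil$, both $-\frac1n\ln p_n^{\rm par}(d_n)$ and $-\frac1n\ln p_n^{\rm seq}(d_n)$ converge to*

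$$
E_{\rm sc}(r):=\sup_{1<\alpha\le2}\frac{2(\alpha-1)}{\alpha}\big(H_\alpha(\mathcal M)-r\big). \tag{11}
$$

*This exponent is achieved by parallel provers, with hints that are basis states $|f(x^n)\rangle$.*

Thus neither adaptivity nor quantum hints improve the exponent. At $\alpha=2$, Eq. (4) gives $H_2(\mathcal M)=-\ln p_s^{\rm coh}$, so the quantity of [1] is one endpoint of the family. For $d=1$, the bound (10) then recovers perfect parallel repetition, which is known for three-message quantum interactive proofs [12].

### C. The threshold rate

The other endpoint of the family is a von Neumann entropy. Let $\widetilde H^\uparrow_\gamma$ denote the optimized sandwiched conditional entropy, and set

$$
H_*:=\min_\psi H(X|RB)_{\mathcal M(\psi)} .
$$

**Proposition 2.** *For the channel in (9) and $\alpha\in(1,2)$,*

$$
\min_\psi\widetilde H^\uparrow_{\alpha/(2-\alpha)}(X|RB)_{\mathcal M(\psi)}\le H_\alpha(\mathcal M)\le\min_\psi\widetilde H^\uparrow_\alpha(X|RB)_{\mathcal M(\psi)} .
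$$

*The upper bound also holds at $\alpha=2$. Consequently $H_\alpha(\mathcal M)\to H_*$ as $\alpha\downarrow1$, and $E_{\rm sc}(r)>0$ if and only if $r<H_*$.*

For $r>H_*$, the success probability tends to one. To see this, take the hash function and measurement $\{\Lambda_{x^n}\}$ of [2], and use $P_{x^n}=\sqrt{\Lambda_{x^n}}$ and $\phi=\psi$ in (3).

### D. Regularized minimum output entropy

The quantity (7) also solves a problem that involves only states. For any channel $\mathcal M_{A\to XB}$, where $X$ may now be quantum, let

$$
h_{\alpha,n}(\mathcal M):=\min_{\rho_{RA^n}}H^\uparrow_{\alpha,\alpha/2}(X^n|RB^n)_{\mathcal M^{\otimes n}(\rho)},
$$

with a reference $R$ of arbitrary size.

**Theorem 2.** *For every finite-dimensional channel $\mathcal M_{A\to XB}$, every $\alpha\in(1,2]$, and every $n$,*

$$
nH_\alpha(\mathcal M)\le h_{\alpha,n}(\mathcal M)\le nH_\alpha(\mathcal M)+\frac{\alpha}{\alpha-1}\ln2. \tag{12}
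$$

*If $(\psi,\phi)$ is optimal in (7), then the upper bound is met by the input*

$$
\tfrac1{\sqrt2}\big(|0\rangle|\psi\rangle^{\otimes n}+|1\rangle|\phi\rangle^{\otimes n}\big), \tag{13}
$$

*in which the extra qubit belongs to the reference.*

### E. Two vectors are necessary

For a fixed probe $\psi_{RA}$, let $E_\psi(r)$ be the state exponent (2) of $\mathcal M(\psi)$, with conditioning system $RB$.

**Proposition 3.** *For the two channels in (5), the following statements hold.*

*(a) For every $\alpha\in(1,2]$, we have $h_{\alpha,1}(\mathcal M)>H_\alpha(\mathcal M)$. Hence $h_{\alpha,n}(\mathcal M)<n\,h_{\alpha,1}(\mathcal M)$ for all large $n$.*

*(b) We have $H_*>0$, and $E_{\rm sc}(r)<\inf_\psi E_\psi(r)$ for every $r\in[0,H_*)$.*

*(c) For every $\alpha\in(1,2]$, as $n\to\infty$,*

$$
h_{\alpha,n}(\mathcal M)=nH_\alpha(\mathcal M)+\frac{\alpha}{\alpha-1}\ln2+o(1).
$$

By (c), the constant in (12) cannot be improved, and for these channels the input (13) is optimal up to a vanishing additive term.

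## V. Conclusion

We have determined the strong converse exponent of coherent channel discrimination when a rate-limited hint follows the channel calls. It is governed by an additive family of channel entropies that connects the von Neumann threshold $H_*$ with the success probability of [1]. The same family is the regularization of a nonadditive minimum output entropy.

Two questions remain open. If the hint precedes the calls, the probe can depend on it, and our converse does not apply. It would also be interesting to decide whether the minimum output entropy is additive for $\alpha/2<z<\alpha$, between the nonadditive family studied here and the additive sandwiched family.

## Appendix A: A Normal Form

Complex powers of positive operators are taken on their supports. An *exponential sum* is a function $\zeta\mapsto\sum_\mu e^{\mu\zeta}C_\mu$ with finitely many real $\mu$. The three-lines theorem says that a scalar exponential sum whose modulus is at most $k$ on the lines $\operatorname{Re}\zeta=0$ and $\operatorname{Re}\zeta=1$ has modulus at most $k$ between them.

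At the endpoints, the definition (6) becomes

$$
\|Y\|_{(0)}=\|Y\|_1,\qquad\|Y\|_{(1)}=\operatorname{Tr}\sqrt{\operatorname{Tr}_X[YY^\dagger]}=\|\operatorname{row}_X(Y)\|_1. \tag{14}
$$

Here $\operatorname{row}_X(Y):=\sum_{x,x'}\langle x|Y|x'\rangle\otimes\langle x,x'|$ arranges the blocks of $Y$ in one row. The formula for $\|Y\|_{(1)}$ follows from $\inf_\sigma\operatorname{Tr}[\sigma^{-1}G]=(\operatorname{Tr}\sqrt G)^2$ for $G\ge0$.

Call an exponential sum $P(\zeta)$ of operators on $XS$ *admissible* if, for all real $s$,

$$
\|P(is)\|_\infty\le1,\qquad\operatorname{Tr}_X\big[P(1+is)^\dagger P(1+is)\big]\le I_S. \tag{15}
$$

The second condition gives $\|P(1+is)\sigma^{1/2}\|_2\le1$ for every state $\sigma_S$. By Hölder's inequality, every operator $Y$ then satisfies

$$
|\operatorname{Tr}[P(j+is)Y]|\le\|Y\|_{(j)},\qquad j\in\{0,1\}. \tag{16}
$$

Now fix $\theta\in(0,1]$. Given $Y\ne0$ and a full-rank state $\sigma_S$, write the polar decomposition as $\sigma^{-\theta/2}Y=k\,\nu^{1/\alpha}V$, with $\nu$ a state and $V$ unitary. The exponential sum $Y(\zeta):=k\,\sigma^{\zeta/2}\nu^{1-\zeta/2}V$ satisfies

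$$
Y(\theta)=Y,\qquad\|Y(j+is)\|_{(j)}\le k=\|\sigma^{-\theta/2}Y\|_\alpha. \tag{17}
$$

Apply the three-lines theorem to $\operatorname{Tr}[P(\zeta)Y(\zeta)]$ and optimize over $\sigma$. This gives

$$
|\operatorname{Tr}[P(\theta)Y]|\le\|Y\|_{(\theta)}\quad\text{for every admissible }P. \tag{18}
$$

**Lemma 1.** *Let $\theta\in(0,1]$. Every nonzero operator $Y$ on $XS$ has a normal form*

$$
Y=k\,\omega_S^{\theta/2}\,\omega^{1-\theta/2}\,U, \tag{19}
$$

*where $k>0$, $U$ is unitary, and $\omega$ is a state on $XS$ with marginal $\omega_S$. If $Y$ is block diagonal in $X$, then $\omega$ and $U$ can be chosen block diagonal. For any normal form, the family*

$$
P(\zeta):=U^\dagger\omega^{\zeta/2}\omega_S^{-\zeta/2} \tag{20}
$$

*is admissible, and $\operatorname{Tr}[P(\theta)Y]=k=\|Y\|_{(\theta)}$.*

**Proof.** Let $G:=\operatorname{Tr}_X[YY^\dagger]$, and let $S_0$ be its support. The range of $Y$ lies in $XS_0$. Minimize $\|\sigma^{-\theta/2}Y\|_\alpha$ over states $\sigma$ whose support equals $S_0$. Since $\alpha\le2$, the square of this objective is at least $\operatorname{Tr}[\sigma^{-\theta}G]$, which diverges as $\sigma$ loses rank. The minimum $k$ is therefore attained at some $\sigma$.

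Write $\sigma^{-\theta/2}Y=k\,\omega^{1/\alpha}U$ by polar decomposition, blockwise if $Y$ is block diagonal. To obtain (19), we must show that $\omega_S=\sigma$.

Every invertible operator $g$ on $S_0$ satisfies $\|gY\|_\alpha\|g^{-1}\|_{2/\theta}\ge k$, because $|g|$ is a multiple of the $(-\theta/2)$th power of a state. Take $g=e^{th}\sigma^{-\theta/2}$ with $h$ Hermitian on $S_0$. Then

$$
\ln\|e^{th}\omega^{1/\alpha}\|_\alpha+\ln\|\sigma^{\theta/2}e^{-th}\|_{2/\theta}
$$

is minimal at $t=0$. Both terms are smooth in $t$, since $\omega^{1/\alpha}e^{2th}\omega^{1/\alpha}$ and $\sigma^{\theta/2}e^{-2th}\sigma^{\theta/2}$ have fixed supports. The derivative at zero is $\operatorname{Tr}[h\omega_S]-\operatorname{Tr}[h\sigma]$. It vanishes for all $h$, so $\omega_S=\sigma$.

Now consider any normal form. On $\operatorname{Re}\zeta=0$, the operator (20) is a product of contractions. On $\operatorname{Re}\zeta=1$, we have

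$$
\operatorname{Tr}_X[P^\dagger P]=\omega_S^{-\bar\zeta/2}\,\omega_S\,\omega_S^{-\zeta/2}\le I .
$$

Thus $P$ is admissible. Direct multiplication gives

$$
P(\theta)Y=k\,U^\dagger\omega U,\qquad\operatorname{Tr}_X[YP(\theta)]=k\,\omega_S. \tag{21}
$$

Hence $k=\operatorname{Tr}[P(\theta)Y]\le\|Y\|_{(\theta)}$ by (18). For the reverse inequality, take $\sigma=(1-\varepsilon)\omega_S+\varepsilon I/|S|$ in (6) and let $\varepsilon\downarrow0$. ∎

By Lemma 1 and (18), $\|\cdot\|_{(\theta)}$ is a maximum of moduli of linear functionals, and so it is a norm. It has four further properties.

* **(N1)** It is multiplicative on tensor products, because a tensor product of normal forms is a normal form.
* **(N2)** It is additive on direct sums with respect to $S=S_1\oplus S_2$. For this, use $\omega=(k_1\omega_1\oplus k_2\omega_2)/(k_1+k_2)$.
* **(N3)** It is unchanged by $Y\mapsto VYW^\dagger$ for isometries $V,W:S\to S'$, which carry a normal form to a normal form. It does not increase when $V$ and $W$ are contractions, since after padding the dimensions every contraction is an average of unitaries.
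* **(N4)** It equals the trace norm when $X$ is trivial, because (19) is then the polar decomposition.

By (N3), enlarging $R$ in (7) does not change $K_\theta$.

## Appendix B: Proof of Proposition 1 and Theorem 2

The plan is to extend $\mathcal M$ to a family of maps $\mathcal M_\zeta$ that obeys (8) at the two endpoint norms, and then to interpolate.

Assume $\mathcal M\neq0$, and let $J$ be its Choi operator on $XA'B$, with $A'\cong A$. The operators in (7) are exactly those of the form $aJb$, where $a$ and $b$ act on $A'$ and $\|a\|_2=\|b\|_2=1$.

**Step 1: Optimality conditions.** Fix $\varepsilon>0$ and set $\lambda:=1+\varepsilon|A|$. Choose $a$ and $b$ to maximize

$$
\|aJb\|_{(\theta)}\,|\det(ab)|^\varepsilon
$$

subject to $\|a\|_2=\|b\|_2=1$. The maximum is positive, so $a$ and $b$ are invertible. Take a normal form (19) of $aJb$, with $S=A'B$. Then $k\le K_\theta(\mathcal M)$. Put $\omega':=U^\dagger\omega U$.

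Let $h$ be Hermitian on $A'$. By (18) and (21),

$$
\|e^{th}aJb\|_{(\theta)}\ge k\operatorname{Tr}[e^{th}\omega_{A'}],
$$

with equality at $t=0$. Comparing $a$ with the competitor $e^{th}a/\|e^{th}a\|_2$ shows that

$$
\ln\operatorname{Tr}[e^{th}\omega_{A'}]+\varepsilon t\operatorname{Tr}h-\lambda\ln\|e^{th}a\|_2
$$

is maximal at $t=0$. Its derivative there vanishes for all $h$, so $\omega_{A'}+\varepsilon I=\lambda aa^\dagger$. The same argument with $be^{th}$ and the first identity in (21) gives $\omega'_{A'}+\varepsilon I=\lambda b^\dagger b$. Therefore

$$
a^{-1}\omega_{A'}(a^{-1})^\dagger\le\lambda I,\qquad(b^{-1})^\dagger\omega'_{A'}b^{-1}\le\lambda I. \tag{22}
$$

**Step 2: Endpoint bounds.** Let $\mathcal M_\zeta$ be the linear map with Choi operator

$$
J(\zeta):=k\,a^{-1}\omega_S^{\zeta/2}\omega^{1-\zeta/2}Ub^{-1},
$$

so that $\mathcal M_\theta=\mathcal M$. We claim that every operator $Y$ on $X'RA$ satisfies

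$$
\|\mathcal M_{j+is}(Y)\|_{(j)}\le k\lambda\,\|Y\|_{(j)},\qquad j\in\{0,1\}. \tag{23}
$$

We use the standard factorization bound for the diamond norm, in rectangular form. Suppose that a linear map $\Xi$ sends operators on $A$ to operators from $D'$ to $D$. Suppose also that its Choi operator factors as $LT$, with

$$
\operatorname{Tr}_D[LL^\dagger]\le\lambda I_{A'},\qquad\operatorname{Tr}_{D'}[T^\dagger T]\le\lambda I_{A'} .
$$

Then $\|\Xi(Y)\|_1\le\lambda\|Y\|_1$ for every operator $Y$ from $R'A$ to $RA$. Indeed, by the singular value decomposition it suffices to consider $Y=|\psi\rangle\langle\phi|$ with unit vectors. Its image is $a'LTb'$ with $\|a'\|_2=\|b'\|_2=1$, and the trace norm of this is at most $\|a'L\|_2\|Tb'\|_2\le\lambda$.

For $\zeta=is$, write $J(\zeta)=kLT$ with

$$
L=a^{-1}\omega_S^{\zeta/2}\omega^{1/2},\qquad T=\omega^{(1-\zeta)/2}Ub^{-1}.
$$

Tracing over $X$ first shows that $\operatorname{Tr}_{XB}[LL^\dagger]$ is the first operator in (22), and $\operatorname{Tr}_{XB}[T^\dagger T]$ is the second. This proves (23) for $j=0$.

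For $\zeta=1+is$, write $J(\zeta)=kLT$ with

$$
L=a^{-1}\omega_S^{\zeta/2},\qquad T=\omega^{1-\zeta/2}Ub^{-1}.
$$

Now $L$ acts on $A'B$ alone, so the map $\operatorname{row}_X\circ\mathcal M_\zeta$ has Choi operator $kL\operatorname{row}_X(T)$. The two partial traces in the factorization bound are $\operatorname{Tr}_B[LL^\dagger]$ and $\operatorname{Tr}_{XB}[T^\dagger T]$, which are again the operators in (22). Moreover,

$$
\operatorname{row}_{X'X}\big(\mathcal M_\zeta(Y)\big)=(\operatorname{row}_X\circ\mathcal M_\zeta)\big(\operatorname{row}_{X'}(Y)\big).
$$

Together with (14), this proves (23) for $j=1$.

**Step 3: Interpolation.** We may assume $\mathcal M(Y)\ne0$. Let $Q(\zeta)$ be the family (20) associated with a normal form of $\mathcal M(Y)$. For a full-rank state $\sigma_{RA}$, let $Y(\zeta)$ be as in (17). By (16), (17), and (23), the exponential sum

$$
\operatorname{Tr}\big[Q(\zeta)\,\mathcal M_\zeta(Y(\zeta))\big]
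$$

has modulus at most $\lambda K_\theta(\mathcal M)\|\sigma^{-\theta/2}Y\|_\alpha$ on both boundary lines. At $\zeta=\theta$ it equals $\|\mathcal M(Y)\|_{(\theta)}$. Apply the three-lines theorem, optimize over $\sigma$, and let $\varepsilon\downarrow0$. This gives (8).

Applying (8) twice and using (N4) shows that $K_\theta$ is submultiplicative. Product vectors and (N1) give the reverse inequality. This proves Proposition 1. ∎

**Proof of Theorem 2.** By (8) and (N4), every input state satisfies $\|\mathcal M^{\otimes n}(\rho)\|_{(\theta)}\le K_\theta(\mathcal M)^n$. This is the lower bound in (12).

For the upper bound, we extract an off-diagonal block with an extra reference qubit, a device also used for the diamond norm in [13]. If $\rho$ is the state (13), then

$$
\langle0|\mathcal M^{\otimes n}(\rho)|1\rangle=\tfrac12\,\mathcal M(|\psi\rangle\langle\phi|)^{\otimes n}.
$$

By (N3) and (N1), $\|\mathcal M^{\otimes n}(\rho)\|_{(\theta)}\ge\frac12K_\theta(\mathcal M)^n$. Since $2/\theta=\alpha/(\alpha-1)$, the claim follows. ∎

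## Appendix C: Proof of Theorem 1

Write $K_\theta=K_\theta(\mathcal M)$. We identify a tuple $(Y_x)_x$ with the block-diagonal operator $\sum_x|x\rangle\langle x|\otimes Y_x$.

### 1. Converse

Purify the prover's strategy. Let $V_i$ be his unitary just after the $i$th call, and let $W_i$ be his unitary just before that call is reversed. Let $P_{x^n}$ be the block of his unitary in step 3 that writes the answer $x^n$, so that $\sum_{x^n}P_{x^n}^\dagger P_{x^n}=I$. The unitaries $W_i$ act neither on $F$ nor on the controls, and so they do not depend on $x^n$.

For unit vectors $\psi$ and $\phi$, define

$$
Y^{(0)}:=|\psi\rangle\langle\phi|,\qquad Y^{(i)}:=V_i\,\mathcal M_{A_i\to X_iB_i}(Y^{(i-1)})\,W_i .
$$

The $i$th environment is touched only by the $i$th call and its reversal. As in (3), the square root of the success probability is therefore

$$
\max_\phi|\operatorname{Tr}[P\widehat Y]|,\qquad\widehat Y_{x^n}:=Y^{(n)}_{x^n}\otimes\eta_{x^n}.
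$$

The constant family $P$ is admissible, so (18) bounds this by $\max_\phi\|\widehat Y\|_{(\theta)}$. Using states of the form $\sigma\otimes I_C/d$ in (6), together with $\|\eta_{x^n}\|_\alpha\le1$, we get

$$
\|\widehat Y\|_{(\theta)}\le d^{\theta/2}\|Y^{(n)}\|_{(\theta)}\le d^{\theta/2}K_\theta^n .
$$

The last step uses (8), (N3), and (N4). Squaring proves (10). Since $d_n\le2e^{nr}$, it follows that

$$
p_n^{\rm seq}(d_n)\le2e^{-nE_{\rm sc}(r)}. \tag{24}
$$

### 2. A relaxation and its rounding

For $t>0$, call a tuple $(P_x)_{x\in\mathcal X^n}$ *$t$-feasible* if $\|P_x\|_\infty\le1$ for all $x$ and $\sum_xP_x^\dagger P_x\le tI$. Define

$$
v_n(t):=\max\Big\{\big|\operatorname{Tr}[P\,\mathcal M^{\otimes n}(|\psi\rangle\langle\phi|)]\big|:\ P\text{ is }t\text{-feasible}\Big\},
$$

where the maximum is also over unit vectors $\psi,\phi$ on $R^nA^n$.

The next lemma is in the spirit of the rounding theorem for channel coding in [14]. Its treatment of the error terms resembles the truncation argument of [15].

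**Lemma 2.** *For all integers $n,d\ge1$, there are a function $f:\mathcal X^n\to\{1,\dots,d\}$ and a parallel prover who wins with probability at least $v_n(d)^2/4$ using the hint $|f(x^n)\rangle$.*

**Proof.** Write $x$ for a string and $v:=v_n(d)$. Fix optimal vectors, let $Y$ be the corresponding output, and choose a $d$-feasible $P$ with $\sum_x\operatorname{Tr}[P_xY_x]=v$. For a set $\mathcal S$ of strings, put

$$
G_{\mathcal S}:=\sum_{x\in\mathcal S}P_x^\dagger P_x,\qquad T_{\mathcal S}:=\big(I+\tfrac14G_{\mathcal S}\big)^{-1}.
$$

Given $f$, let the prover use the operators

$$
P_x\,T_{f^{-1}(f(x))}\otimes|f(x)\rangle\langle f(x)|_C .
$$

They form a valid strategy, because $y/(1+y/4)^2\le1$ for $y\ge0$ implies $T_{\mathcal S}G_{\mathcal S}T_{\mathcal S}\le I$.

Choose $f$ uniformly at random. Let $\mathcal S$ be a random set that contains each string independently with probability $1/d$. For each $x$, the set $f^{-1}(f(x))$ is distributed as $\mathcal S\cup\{x\}$. The expected value of the sum in (3) is thus

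$$
\bar v:=\mathbb E\sum_x\operatorname{Tr}[P_xT_{\mathcal S\cup\{x\}}Y_x].
$$

We have $P_xT_{\mathcal S\cup\{x\}}=L_xP_xT_{\mathcal S}$, where

$$
L_x:=\begin{cases}I,&x\in\mathcal S,\\ \big(I+\tfrac14P_xT_{\mathcal S}P_x^\dagger\big)^{-1},&x\notin\mathcal S.\end{cases}
$$

In the second case, this follows from $(I+\frac14P_xT_{\mathcal S}P_x^\dagger)P_x=P_xT_{\mathcal S}(T_{\mathcal S}^{-1}+\frac14P_x^\dagger P_x)$. Consequently,

$$
\bar v=v-\sum_x\operatorname{Tr}\big[P_x(I-\mathbb ET_{\mathcal S})Y_x\big]-\mathbb E\sum_x\operatorname{Tr}\big[(I-L_x)P_xT_{\mathcal S}Y_x\big].
$$

Now $0\le I-\mathbb ET_{\mathcal S}\le\frac14\mathbb EG_{\mathcal S}\le\frac14I$. Also, $\|I-L_x\|_\infty\le\frac14$ and $\|T_{\mathcal S}\|_\infty\le1$. Feasibility is preserved by left multiplication with arbitrary contractions, and by right multiplication with a contraction that is the same for all $x$. Hence both tuples

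$$
\big(4P_x(I-\mathbb ET_{\mathcal S})\big)_x\qquad\text{and}\qquad\big(4(I-L_x)P_xT_{\mathcal S}\big)_x
$$

are $d$-feasible, the latter for every $\mathcal S$. By the maximality of $v$, each error term has modulus at most $v/4$. So $\operatorname{Re}\bar v\ge v/2$, and some $f$ does at least as well as the average. ∎

### 3. Achievability

The relaxation has the following properties.

* $0<v_n(t)\le1$. The upper bound holds because channels contract the trace norm.
* $v_1(|\mathcal X|)=1$, by taking $P_x=I$ and $\phi=\psi$.
* $v_{n+m}(tt')\ge v_n(t)v_m(t')$, by taking tensor products.
* $v_n(t)\le v_n(t')\le\sqrt{t'/t}\,v_n(t)$ for $t'\ge t$, by rescaling.

By Fekete's lemma, the limit

$$
\ell(y):=\lim_{n\to\infty}\frac2n\ln v_n(e^{ny})=\sup_n\frac2n\ln v_n(e^{ny})
$$

exists and is finite for every real $y$. The function $\ell$ is nondecreasing, 1-Lipschitz, and midpoint concave, and hence concave. It therefore has a supporting line at $r$ with some slope $\theta\in[0,1]$. For this $\theta$,

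$$
v_n(t)^2\le t^{\theta}e^{n(\ell(r)-\theta r)}\qquad\text{for all }n\text{ and all }t>0. \tag{25}
$$

We claim that $\ell(r)\ge-E_{\rm sc}(r)$.

Suppose first that $\theta=0$. Then (25) with $n=1$ and $t=|\mathcal X|$ gives $\ell(r)\ge0$. Taking $\sigma$ maximally mixed in (6) gives $H_\alpha(\mathcal M)\ge-\ln(|A||B|)$ for every $\alpha$. Letting $\alpha\downarrow1$ in (11) then shows that $E_{\rm sc}(r)\ge0$, and the claim follows.

Now suppose that $\theta>0$. Let $Y=\mathcal M(|\psi\rangle\langle\phi|)$ attain $K_\theta$, and let $P(\zeta)$ be the block-diagonal admissible family given by Lemma 1. If $P$ has $N$ distinct exponents, then

$$
P(\zeta)^{\otimes n}=\sum_\mu e^{\mu\zeta}P_\mu
$$

has at most $(n+1)^N$ distinct exponents, and it is again admissible. For $j\in\{0,1\}$, its coefficients satisfy

$$
e^{\mu j}P_\mu=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Te^{-i\mu s}P(j+is)^{\otimes n}\,ds .
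$$

Each condition in (15) defines a closed convex set that is invariant under multiplication by phases. It follows that $P_\mu$ is $e^{-2\mu}$-feasible. Using (25), we obtain

$$
K_\theta^n=\sum_\mu e^{\mu\theta}\operatorname{Tr}[P_\mu Y^{\otimes n}]\le\sum_\mu e^{\mu\theta}v_n(e^{-2\mu})\le(n+1)^Ne^{n(\ell(r)-\theta r)/2}.
$$

Letting $n\to\infty$ proves the claim:

$$
\ell(r)\ge\theta r+2\ln K_\theta=-\theta\big(H_\alpha(\mathcal M)-r\big)\ge-E_{\rm sc}(r). \tag{26}
$$

Finally, Lemma 2 and (24) give

$$
\tfrac14v_n(e^{nr})^2\le p_n^{\rm par}(d_n)\le p_n^{\rm seq}(d_n)\le2e^{-nE_{\rm sc}(r)} .
$$

Hence $\ell(r)=-E_{\rm sc}(r)$, and both limits in the theorem equal $E_{\rm sc}(r)$. ∎

We record one consequence for later use. If $E_{\rm sc}(r)>0$, then the slope $\theta$ is positive and equality holds throughout (26). The supremum in (11) is then attained.

## Appendix D: Proof of Proposition 2

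For $\gamma>1$, the sandwiched conditional entropy is

$$
\widetilde H^\uparrow_\gamma(X|S)_\rho=-\frac{\gamma}{\gamma-1}\ln\inf_\sigma\Big\|\sigma^{-\frac{\gamma-1}{2\gamma}}\rho\,\sigma^{-\frac{\gamma-1}{2\gamma}}\Big\|_\gamma .
$$

It is continuous in $\rho$, and it increases to $H(X|S)_\rho$ as $\gamma\downarrow1$ [16].

Let $\rho=\mathcal M(\psi)$, $\tau=\mathcal M(\phi)$, and $Y=\mathcal M(|\psi\rangle\langle\phi|)$. By complete positivity,

$$
\begin{pmatrix}\rho&Y\\Y^\dagger&\tau\end{pmatrix}\ge0,
$$

so $Y=\rho^{1/2}W\tau^{1/2}$ for a contraction $W$. Put $\gamma:=1/(1-\theta)=\alpha/(2-\alpha)$. Since $1/\alpha=1/(2\gamma)+1/2$ and $\|\tau^{1/2}\|_2=1$, Hölder's inequality gives

$$
\|\sigma^{-\theta/2}Y\|_\alpha^2\le\|\sigma^{-\theta/2}\rho^{1/2}\|_{2\gamma}^2=\|\sigma^{-\theta/2}\rho\,\sigma^{-\theta/2}\|_\gamma .
$$

As $(\gamma-1)/\gamma=\theta$, this proves the lower bound.

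For the upper bound, take $\phi=\psi$. The operator $\sigma^{-\theta/2}\rho$ has the same eigenvalues as the positive operator $\sigma^{-\theta/4}\rho\,\sigma^{-\theta/4}$. Weyl's inequality between eigenvalues and singular values therefore gives

$$
\|\sigma^{-\theta/2}\rho\|_\alpha\ge\|\sigma^{-\theta/4}\rho\,\sigma^{-\theta/4}\|_\alpha .
$$

As $(\alpha-1)/\alpha=\theta/2$, this proves the upper bound. In particular, $H_\alpha(\mathcal M)\le H_*$ for all $\alpha\in(1,2]$.

By Dini's theorem, $\widetilde H^\uparrow_\gamma(X|RB)_{\mathcal M(\psi)}$ converges uniformly in $\psi$ as $\gamma\downarrow1$. Thus $H_\alpha(\mathcal M)\to H_*$, and the statement about $E_{\rm sc}$ follows from (11). ∎

## Appendix E: Proof of Proposition 3

**Evaluation of the norm.** Fix $\theta\in(0,1]$, and set

$$
c:=2^{-\theta/2},\qquad\chi(u):=\Big(u^{\frac1{1+\theta}}+(1-u)^{\frac1{1+\theta}}\Big)^{\frac{1+\theta}2}.
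$$

With $u$ and $w$ as in Section III, we claim that

$$
\|\mathcal M(|\psi\rangle\langle\phi|)\|_{(\theta)}=\tfrac12\Big(c\,\chi(u)+\sqrt{uw}+c\sqrt{(1-u)(1-w)}\Big). \tag{27}
$$

By (N2), the three blocks of (5) can be treated separately.

Up to isometries on $R$, the second block is $\frac12\sqrt{uw}$ times the state of two perfectly correlated uniform bits. That state has a normal form with $\omega$ equal to itself and $k=1$. Likewise, the third block is $\frac12\sqrt{(1-u)(1-w)}$ times $I_X/2$, whose norm is $c$.

For the first block, write $|\psi\rangle=\sqrt u\,|e_0\rangle+\sqrt{1-u}\,|e_1\rangle$, where $|e_j\rangle$ is a unit vector in $R\otimes|j\rangle_A$. Define

$$
y:=\frac{u^{1/(1+\theta)}}{u^{1/(1+\theta)}+(1-u)^{1/(1+\theta)}},\qquad|\xi_x\rangle:=\sqrt y\,|e_0\rangle+(-1)^x\sqrt{1-y}\,|e_1\rangle,
$$

and let $\omega:=\frac12\sum_x|x\rangle\langle x|\otimes|\xi_x\rangle\langle\xi_x|$. Then

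$$
\omega_S=y|e_0\rangle\langle e_0|+(1-y)|e_1\rangle\langle e_1|,\qquad\omega_S^{\theta/2}|\xi_x\rangle=\frac{Z^x|\psi\rangle}{\chi(u)} .
$$

Choose unitaries $U_x$ with $\langle\xi_x|U_x=\langle\phi|Z^x$. These data give a normal form of the first block with $k=\frac12c\,\chi(u)$, which proves (27).

**The optimal pairs.** By the Cauchy–Schwarz inequality, the unique maximizer of (27) over $w$ is

$$
w=\frac{u}{u+c^2(1-u)} .
$$

It remains to maximize $c\,\chi(u)+\sqrt{u+c^2(1-u)}$. The function $\chi$ is concave, being the square root of an $\ell_p$ quasi-norm with $p<1$, and it has infinite slope at both ends of $[0,1]$. The second term is strictly concave and has bounded slope. The maximizer $u_*$ is therefore unique and lies in $(0,1)$. Since $c<1$, every optimal pair $(\psi,\phi)$ has the same weights

$$
u_*<w_*. \tag{28}
$$

**Part (a).** By convexity of the norm and (N3), the minimum defining $h_{\alpha,1}$ is attained at a pure state with $R\cong A$. By (28), no pair with $\phi=\psi$ is optimal in (7). Hence $h_{\alpha,1}>H_\alpha$, and the second assertion follows from (12).

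**Part (b).** Proposition 2 gives $H_*\ge H_2=-\ln p_s^{\rm coh}$. This is positive, because the terms $\sqrt u+\sqrt{1-u}$ and $\sqrt{2uw}+\sqrt{(1-u)(1-w)}$ in Section III are each at most $\sqrt2$, with equality requiring $u=1/2$ and $u=1$, respectively.

For $r<H_*$, we have $E_{\rm sc}(r)>0$, so the supremum in (11) is attained at some $\alpha\in(1,2]$. For that $\alpha$, part (a) gives

$$
\inf_\psi E_\psi(r)\ge\theta\,(h_{\alpha,1}-r)>\theta\,(H_\alpha-r)=E_{\rm sc}(r).
$$

**Part (c).** Choose $m\in(u_*,w_*)$, and let $O:=mI-|0\rangle\langle0|$ act on $A$. Every optimal pair satisfies $\langle O\rangle_\psi>0>\langle O\rangle_\phi$. For $\delta>0$, define the linear maps

$$
\mathcal M'(Y):=\mathcal M(e^{-\delta O}Y),\qquad\mathcal M''(Y):=\mathcal M(Ye^{\delta O}).
$$

A change of variables and Jensen's inequality give

$$
K_\theta(\mathcal M')=\max_{\psi,\phi}\frac{\|\mathcal M(|\psi\rangle\langle\phi|)\|_{(\theta)}}{\|e^{\delta O}\psi\|}\le\max_{\psi,\phi}e^{-\delta\langle O\rangle_\psi}\|\mathcal M(|\psi\rangle\langle\phi|)\|_{(\theta)} .
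$$

Where $\langle O\rangle_\psi>0$, the last objective is strictly less than $K_\theta(\mathcal M)$. On the compact set where $\langle O\rangle_\psi\le0$, the norm is bounded away from $K_\theta(\mathcal M)$, so the same is true there for small $\delta$. Thus $K_\theta(\mathcal M')<K_\theta(\mathcal M)$. The same argument applies to $\mathcal M''$. Fix a small $\delta$, and let $\kappa<K_\theta(\mathcal M)$ be the larger of the two values.

Let $\Psi$ be any unit vector on $RA^n$, and put $O_n:=\sum_iO_{A_i}$. Write $\Psi=\Psi_++\Psi_-$, where $\Psi_+$ is the component in the positive spectral subspace of $O_n$. Then

$$
|\Psi\rangle\langle\Psi|=|\Psi_-\rangle\langle\Psi|+|\Psi_+\rangle\langle\Psi_+|+|\Psi_+\rangle\langle\Psi_-| .
$$

The images of the first two terms under $\mathcal M^{\otimes n}$ are

$$
\mathcal M'^{\otimes n}\big(e^{\delta O_n}|\Psi_-\rangle\langle\Psi|\big)\qquad\text{and}\qquad\mathcal M''^{\otimes n}\big(|\Psi_+\rangle\langle\Psi_+|e^{-\delta O_n}\big).
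$$

Both arguments have trace norm at most one. Proposition 1 holds for arbitrary linear maps, so each image has norm at most $\kappa^n$. The third term has trace norm $\|\Psi_+\|\|\Psi_-\|\le\frac12$. Therefore

$$
\|\mathcal M^{\otimes n}(|\Psi\rangle\langle\Psi|)\|_{(\theta)}\le\tfrac12K_\theta(\mathcal M)^n+2\kappa^n .
$$

By convexity, this bound also holds for mixed inputs. Hence $h_{\alpha,n}\ge nH_\alpha+\frac{\alpha}{\alpha-1}\ln2-o(1)$, and (12) supplies the matching upper bound. ∎
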